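# Tight Generalization Error Bounds for ADMM Networks with Arbitrarily Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the norms of the weight matrices is a standard way to control the generalization error of model-based networks. For unfolded ISTA, any bound below one gives an error bound that is independent of the depth. We ask how small the bound must be for unfolded ADMM, and show that no positive value is small enough. For every nonzero sensing matrix, with sparse targets and Gaussian noise, ADMM networks with $L$ layers and $m$ training samples have generalization error $\Theta(\min\{1,L/\sqrt m\})$, however small the norm bound is. In the worst case over problems of dimension $n$, the rate is $\Theta(\min\{1,nL/\sqrt m\})$. The reason is that the dual variable can simulate a deep ReLU computation exactly. We then derive a sharp design rule for standard ADMM. If the weights lie within distance $B$ of $cI$, the error is bounded independently of the depth when $B<\min\{c,1-c\}$, and the rate $L/\sqrt m$ returns as soon as $B>\min\{c,1-c\}$.

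## 1 Introduction

Unfolding turns an iterative solver for sparse recovery into a trainable network with one layer per iteration (Gregor & LeCun, 2010). The two standard examples come from the iterative shrinkage and thresholding algorithm (ISTA) and the alternating direction method of multipliers (ADMM).

Shultzman et al. (2023) studied both networks under the same constraint $\|W^l\|_\infty\le B$ on the weights. They proposed limiting $B$ to keep the generalization error (GE) from growing with the depth. From a comparison of upper bounds, they also suggested that ISTA networks generalize better than ADMM networks.

For ISTA, every $B<1$ gives a depth-independent GE bound. *What is the corresponding value of $B$ for ADMM?* We show that it is zero. While the soft threshold outputs zero, an ADMM layer with step size $\gamma$ multiplies its dual variable by $I-\gamma W^l$. Small weights therefore produce layers close to the identity, and many such layers can perform a long computation.

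### 1.1 Our Contributions

- We prove matching lower and upper bounds on the GE of ADMM networks, for every $B>0$ and $0<\gamma\le1$. The sample complexity of uniform convergence is quadratic in the depth for every sensing matrix with Gaussian noise. In the worst case it is also quadratic in the dimension. This separates ADMM from ISTA on the same data and under the same constraint.
- For $\gamma=1$, we show that the exact growth factor per layer in norm-based bounds is $1+B$, for $B\le1$. The factor in Shultzman et al. (2023) is $3B+6$.
- For $\gamma=1$, we find the critical radius of a constraint centered at $cI$. It equals $\min\{c,1-c\}$, so the best center is $I/2$.

### 1.2 Related Work

Behboodi et al. (2020) and Schnoor et al. (2021) bound the GE of unfolded ISTA by covering its parameter set. Kouni & Panagakis (2023) and Kouni (2025) apply this method to an ADMM network with a shared analysis operator, and obtain upper bounds growing as $\sqrt L$. Chou et al. (2026) give a recent survey. Our upper bounds use this covering method and the layer peeling of Bartlett & Mendelson (2002). We know of no earlier lower bound in the depth for ADMM networks.

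Our lower bound uses the bit extraction technique of Bartlett et al. (1998; 2019). Shen et al. (2020) showed that unconstrained ReLU networks can store a number of bits quadratic in both width and depth, and Ou & Bölcskei (2024) give tight covering numbers for entrywise bounded weights. These constructions have trainable biases and layers of large norm. In our setting the weights are arbitrarily small, there is no trainable bias, and the observation is added to every neuron at every layer.

We also borrow three ideas: factorization into near-identity maps (Hardt & Ma, 2017; Bartlett et al., 2018), erasing intermediate results by reversing a computation (Bennett, 1973), and the Douglas–Rachford form of ADMM (Eckstein & Bertsekas, 1992).

Throughout, $\|\cdot\|$ denotes the $L_\infty$ norm of a vector and the induced norm of a matrix, which is the largest $L_1$ norm of a row. We write $g_+=\max\{g,0\}$, $b_J$ for the restriction of $b$ to an index set $J$, and $\mathbf 1_J$ for the indicator vector of $J$.

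## 2 Preliminaries

### 2.1 Network architecture

We use the setting of Shultzman et al. (2023). The observation is $y=Ax+e$, where the target $x\in[-1,1]^n$ has at most $\rho n$ nonzero entries. Put $b=A^Ty$, and assume that $\beta^2=\mathbb E\|b\|^2$ is finite.

Fix a threshold $0<\lambda\le1$. Let $\Pi$ be the entrywise projection onto $[-\lambda,\lambda]$, and let $\mathcal S(v)=v-\Pi(v)$ be soft-thresholding.

An ISTA network computes $h^0=\mathcal S(b)$ and $h^l=\mathcal S(W^lh^{l-1}+b)$. An ADMM network starts from $z^0=u^0=0$ and computes

$$
h^l=W^l(z^{l-1}+u^{l-1})+b,\qquad z^l=\mathcal S(h^l-u^{l-1}),\qquad u^l=u^{l-1}-\gamma(h^l-z^l). \tag{1}
$$

Standard ADMM has $\gamma=1$. In both networks the estimate $\hat x$ is $h^L$, clipped entrywise to $[-1,1]$.

Let $\mathcal H_I^L(B)$ and $\mathcal H_A^L(B)$ be the ISTA and ADMM classes with $\|W^l\|\le B$ for all $l$. For $c\in[0,1]$, let $\mathcal H_A^L(c,B)$ be the ADMM class with $\|W^l-cI\|\le B$. Shultzman et al. also bound the spectral norm of $W^1$. This has no effect in (1), where $W^1$ multiplies zero.

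### 2.2 Generalization Error

The loss is $\mathcal L(h)=\frac1n\|\hat x-x\|_1\in[0,2]$. Let $L_{\mathcal D}(h)$ be its expectation, and $L_S(h)$ its average over a set $S$ of $m$ i.i.d. samples. The GE of a class is

$$
\mathcal G(\mathcal H)=\mathbb E_S\sup_{h\in\mathcal H}\big(L_{\mathcal D}(h)-L_S(h)\big).
$$

We call a problem *Gaussian* if $A\ne0$, $n\ge16$, $\rho\le1/4$, and $e\sim N(0,\sigma^2I)$ is independent of $x$, with $\sigma>0$. The distribution of $x$ is otherwise arbitrary.

### 2.3 Rademacher Complexity based Bounds

The empirical Rademacher complexity of a scalar class is $\mathfrak R(\mathcal F)=\mathbb E_\epsilon\sup_{f\in\mathcal F}\frac1m\sum_i\epsilon_if(x_i,y_i)$, where the $\epsilon_i$ are independent uniform signs. We use the following facts (Shalev-Shwartz & Ben-David, 2014, Ch. 26; Vershynin, 2018, Ch. 8).

1. *Symmetrization.* $\mathcal G(\mathcal H)\le2\,\mathbb E_S\mathfrak R(\mathcal L\circ\mathcal H)$.
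2. *Sums and contraction.* $\mathfrak R$ is subadditive over sums of classes. It is unchanged by taking convex hulls or adding a fixed function. It does not increase under scalar 1-Lipschitz maps, which may depend on the sample index.
3. *Massart's lemma.* A class of $N$ functions with empirical $L_2$ norms at most $r$ has $\mathfrak R\le r\sqrt{2\log N/m}$.
4. *Dudley's inequality.* A $[0,2]$-valued class with empirical $L_2$ covering numbers $\mathcal N(\varepsilon)$ has $\mathfrak R\le Cm^{-1/2}\int_0^2\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$, with $C$ absolute.

Standard peeling gives our baseline.

**Proposition 1 (Generalization error bound for ISTA networks).** For $B<1$ and every $L$,

$$
\mathcal G(\mathcal H_I^L(B))\le\frac{2B\beta}{1-B}\sqrt{\frac{2\log(2n)}m}.
$$

The recursion of Shultzman et al. treats the bias as one constant, although $b_j$ varies with the neuron $j$. We keep its contribution at every layer and do not rely on their bounds. All proofs are in the supplementary material.

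## 3 Generalization Error Bounds: Small Weights

We first describe a family of computations that ADMM networks can reproduce exactly.

**Definition 1 (Program).** A program of width $w$ acts on a vector $r$ of $4w+8$ real registers. Initially $r_0=1$, $r_1=s\in[0,1]$, and all other registers are zero. Each instruction acts on a set $K\not\ni0$ of registers, and is of one of two types.

- A *scaling* multiplies the registers in $K$ by a number in $[1/2,2]$.
- An *update* sets $r_i\leftarrow r_i\pm\langle a_i,r\rangle_+$ for $i\in K$. Here $|K|\le w$, $\|a_i\|_1\le1$, and every $a_i$ vanishes on $K$.

The length of the program is its number of instructions. Its output $f(s)$ is the final value of a designated register.

**Lemma 1 (Simulation with small weights).** Let $B>0$, $0<\gamma\le1$ and $\eta=\min\{B,1/10\}$. There are constants $\delta\in(0,\eta/24]$, $\alpha_0\in(0,1]$ and $C_0$, depending only on $B$ and $\gamma$, with the following property.

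Consider a program of width $w$, length $P\ge1$ and output $f$. Let $|J|\ge6w+10$, $j_0\in J$, $0<t\le\delta\lambda/2$ and $L\ge C_0(P+\log(\lambda/t))$. Then some network in $\mathcal H_A^L(B)$ satisfies

$$
h^L=b+\frac{\eta\lambda}4f(s)\mathbf 1_J
$$

whenever $\|b_J\|\le\delta\lambda$, $b_{j_0}=t(1+\alpha_0s)$, $s\in[0,1]$ and $|f(s)|\le1$.

Thus each instruction costs a constant number of layers, whatever the dimension. To apply the lemma, some entries of $b$ must be small with positive probability.

**Assumption 1.** There are a set $J$ of $k\ge16$ coordinates, an index $j_0\in J$, and numbers $0<t\le\delta\lambda/2$ and $p>0$, such that for every interval $F\subset[t,2t]$,

$$
\Pr\big(\|b_J\|\le\delta\lambda,\ \ \|x_J\|_0\le k/4,\ \ b_{j_0}\in F\big)\ge p\,|F|/t.
$$

**Theorem 1 (Generalization error of ADMM networks).** Let $B>0$ and $0<\gamma\le1$. There are $c_1,C_1>0$, depending only on $B$ and $\gamma$, such that for all $L$ and $m$,

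$$
\mathcal G(\mathcal H_A^L(B))\le C_1\,n\sqrt{\frac{L\,(L+\log(1+\beta))}m}. \tag{2}
$$

Under Assumption 1, for all $L\ge C_1\log(k\lambda/t)$ and all $m$,

$$
\mathcal G(\mathcal H_A^L(B))\ge c_1\lambda\,\frac kn\,\min\Big\{p,\ \sqrt p\,\frac{kL}{\sqrt m}\Big\}. \tag{3}
$$

**Corollary 1 (Tight rates).** Consider a Gaussian problem, with $B>0$ and $0<\gamma\le1$.

(a) For all sufficiently large $L$ and all $m$,

$$\mathcal G(\mathcal H_A^L(B))=\Theta\big(\min\{1,L/\sqrt m\}\big),$$

with constants that do not depend on $L$ or $m$.

(b) Suppose also that $A$ has unit columns, $\Pr(x=0)\ge p_0>0$, and $\sigma(2+\sqrt{2\log(4n)})\le\delta\lambda$. Then for $L\ge C\log(n/\sigma)$ and all $m$,

$$\mathcal G(\mathcal H_A^L(B))=\Theta\big(\min\{1,nL/\sqrt m\}\big).$$

Here $C$ and the implied constants depend only on $B,\gamma,\lambda$ and $p_0$.

The bound (2) only counts parameters and the bits of precision that each one carries. Corollary 1 shows that a norm constraint cannot improve its order. Since all norms on a fixed matrix space are equivalent, part (a) also holds for spectral and Frobenius balls of any radius.

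The threshold is responsible for this behavior. For $\lambda=0$ we have $u^l=0$, the ADMM network is a linear ISTA network, and Proposition 1 applies.

## 4 Generalization Error Bounds: Centered Weights

In this section $\gamma=1$. Put $v^l=h^l-u^{l-1}$ and $\Phi=\mathcal S-\Pi$. Then $z^l=\mathcal S(v^l)$ and $u^l=-\Pi(v^l)$. Consequently $v^1=b$, $h^{l+1}=W^{l+1}\Phi(v^l)+b$, and

$$
\begin{aligned}
v^{l+1}&=(I-W^{l+1})\Pi(v^l)+W^{l+1}\mathcal S(v^l)+b\\
&=\tfrac12v^l+\big(W^{l+1}-\tfrac12I\big)\Phi(v^l)+b.
\end{aligned} \tag{4}
$$

The second form suggests measuring the weights from $I/2$.

**Theorem 2 (Norm-based bound for ADMM networks).** Let $\varrho=\max\{c,1-c\}+B$. For $L\ge2$,

$$
\mathcal G(\mathcal H_A^L(c,B))\le2(c+B)\,\beta\sqrt{\frac{2\log(2n)}m}\ \sum_{l=0}^{L-2}\varrho^l.
$$

For $c=0$ the bound is $2\beta\big((1+B)^{L-1}-1\big)\sqrt{2\log(2n)/m}$. The next result shows that the base $1+B$ cannot be lowered in a bound of this form. It holds for every step size.

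**Proposition 2 (Exponential growth).** Let $\gamma>0$, $0<B\le\min\{1,1/\gamma\}$, $L\ge3$ and $m\ge1$. There is a noiseless problem with 1-sparse targets, $n\le12m$ and $\beta=\lambda$, for which

$$
\mathcal G(\mathcal H_A^L(B))\ge\frac{B\lambda}{12}\min\Big\{1,\ \frac{\gamma^2B(1+\gamma B)^{L-3}}{\sqrt m}\Big\}.
$$

Theorem 2 is independent of the depth when $\varrho<1$. This threshold is sharp, even for a fixed problem.

**Theorem 3 (Sharp design rule).** Consider a Gaussian problem with $\operatorname{rank}A\ge\rho n+16$. Let $\gamma=1$, $c\in[0,1]$, $B>0$ and $B_c=\min\{c,1-c\}$. Write $\mathcal G=\mathcal G(\mathcal H_A^L(c,B))$.

1. If $B<B_c$, then $\mathcal G\le\frac{2\beta}{B_c-B}\sqrt{2\log(2n)/m}$ for every $L$.
2. If $B=B_c$, then $\mathcal G=O(\sqrt{L\log L/m})$ for $L\ge2$.
3. If $B>B_c$, then $\mathcal G=\Theta(\min\{1,L/\sqrt m\})$ for all sufficiently large $L$ and all $m$.

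The implied constants do not depend on $L$ or $m$.

The radius $B_c$ is largest at $c=1/2$. The resulting rule is to keep $\|2W^l-I\|$ below a constant smaller than one.

## 5 Conclusion

Under the same small norm bound, ISTA networks have a depth-independent GE bound, while ADMM networks need a number of samples quadratic in the depth. Centering the constraint at $I/2$ removes the dependence on depth.

These results concern the uniform GE of networks whose weights vary between layers. They do not assert that a particular training algorithm finds the overfitting networks, and the constants in the lower bounds shrink with $B$. We have not determined the exact rate at $B=B_c$, or whether (3) extends to $\gamma>1$.

## References

- P. Bartlett, S. Evans, P. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.
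- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- A. Behboodi, H. Rauhut, E. Schnoor. Compressive sensing and neural networks from a statistical learning perspective. arXiv:2010.15658, 2020.
- C. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.
- H.-H. Chou, J. Maly, H. Rauhut. Compressive sensing: introduction and relations to deep learning. arXiv:2608.24211, 2026.
- J. Eckstein, D. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Programming*, 1992.
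- K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.
- M. Hardt, T. Ma. Identity matters in deep learning. *ICLR*, 2017.
- V. Kouni. Adversarial generalization of unfolding (model-based) networks. arXiv:2509.15370, 2025.
- V. Kouni, Y. Panagakis. Generalization analysis of an unfolding network for analysis-based compressed sensing. arXiv:2303.05582, 2023.
- W. Ou, H. Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.
- E. Schnoor, A. Behboodi, H. Rauhut. Generalization error bounds for iterative recovery algorithms unfolded as neural networks. arXiv:2112.04364, 2021.
- S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge, 2014.
- Z. Shen, H. Yang, S. Zhang. Deep network approximation characterized by number of neurons. *Commun. Comput. Phys.*, 2020.
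- A. Shultzman, E. Azar, M. Rodrigues, Y. Eldar. Generalization and estimation error bounds for model-based neural networks. *ICLR*, 2023. arXiv:2304.09802.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## A Supplementary Material

### A.1 Simulation with small weights

Dividing $b,h,z,u$ by $\lambda$, we may take $\lambda=1$. All constants in this section depend only on $\eta$ and $\gamma$, and all weights have norm at most $\eta$. We work on an even number of coordinates, whose rows of $W^l$ read only these coordinates.

Put $q=-u$. A layer computes

$$
h=W(z-q)+b,\qquad v=h+q,\qquad z'=\mathcal S(v),\qquad q'=q+\gamma(h-z').
$$

We call $v$ the pre-activation, and say that the network *rests at $q$* if $z=0$. If it rests at $q$, then $v=(I-W)q+b$. If moreover $\|v\|\le1$, it next rests at

$$
q'=(I-\gamma W)q+\gamma b. \tag{5}
$$

The first step is to cancel the repeated injection of $b$, by rotating the state through a full turn.

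**Lemma 2 (Linear moves).** There are constants $T$ and $\varepsilon,\delta_1>0$ with the following property. Let $\|M-I\|\le\varepsilon$, $\|N\|\le\varepsilon$ and $T'\in\{T,T+1\}$. Then some $T'$ layers take rest at $q$ to rest at $Mq+Nb$, for all $\|q\|\le1/2$ and $\|b\|\le\delta_1$. All pre-activations lie in $[-1,1]$.

*Proof.* Take $T=\lceil8\pi/(\gamma\eta)\rceil$. Let $Q$ be block diagonal, with $2\times2$ rotations by $2\pi/T'$ as its blocks. Then

$$
\|Q-I\|\le\frac{\gamma\eta}2,\qquad\|Q^i\|\le\sqrt2,\qquad Q^{T'}=I,\qquad\sum_{i=0}^{T'-1}Q^i=0.
$$

Use the weights $W_i=(I-G_i)/\gamma$, where

$$
G_1=(I+QN/\gamma)^{-1}QM,\qquad G_2=Q(I+QN/\gamma),\qquad G_3=\dots=G_{T'}=Q.
$$

By the Neumann series, $\|G_i-Q\|=O(\varepsilon/\gamma)$ uniformly in the dimension. Hence $\|W_i\|\le\eta$ for small $\varepsilon$.

Since $G_2G_1=Q^2M$, the iterates of (5) are $q_1=G_1q+\gamma b$ and

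$$
q_i=Q^i(Mq+Nb)+\gamma\sum_{j=0}^{i-1}Q^jb\qquad(2\le i\le T').
$$

In particular $q_{T'}=Mq+Nb$. As $\sqrt2/2<0.8$, all iterates have norm at most $0.8$ when $\varepsilon$ and $\delta_1$ are small. The pre-activations then have norm at most $0.88+\delta_1\le1$, so (5) applies at every layer. ∎

We call one application of Lemma 2 a *move*. Next we obtain a nonlinearity, by carrying a coordinate up to the threshold and back.

**Lemma 3 (One visit to the threshold).** There are constants $0<\alpha\le a\le1/8$, $\kappa\in(0,1)$ and $\delta_2>0$ with the following property. For every set $K$ of coordinates, some $O(1)$ layers take rest at $q$ to rest at $q'$, where

$$
q_j'=q_j-\kappa(q_j-a)_+\quad(j\in K),\qquad q'_j=q_j\quad(j\notin K).
$$

This holds whenever $\|q\|\le1/4$, $|q_j-a|\le\alpha$ on $K$, and $\|b\|\le\delta_2$. All pre-activations lie in $[-1,2]$.

*Proof.* Let $\mu=1+\gamma\eta$, and choose an integer $i$ such that $a=\mu^{-i}/(1+\eta)\le1/8$. Use diagonal weights that vanish outside $K$. On $K$, let them equal $-\eta$ for $i+1$ layers, and then $\eta/\mu$ for $i+1$ layers. The corresponding multipliers in (5) are $\mu$ and $1/\mu$.

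Fix $j\in K$, and suppose first that $q_j=a$ and $b_j=0$. The pre-activation at layer $l\le i+1$ is $\mu^{l-i-1}$. The later pre-activations are positive and at most $(\mu-\eta)/(1+\eta)<1$. By continuity, we can choose $\alpha$ and $\delta_2$ so that the following holds for $|q_j-a|\le2\alpha$ and $|b_j|\le\delta_2$: the pre-activation at layer $i+1$ lies in $(0,2)$, and all the others lie in $(-1,1)$.

By (5), the pre-activation at layer $i+1$ is $(q_j+\nu b_j)/a$ for a constant $\nu$. The threshold therefore outputs

$$\zeta=(q_j+\nu b_j-a)_+/a.$$

Compared with the linear recursion (5), the state changes by $-\gamma\zeta$ at this layer. At the next layer the change becomes

$$-\frac{\gamma\zeta}\mu+\frac{\gamma\eta\zeta}\mu=-\frac{\gamma(1-\eta)\zeta}\mu.$$

The remaining $i$ layers multiply it by $\mu^{-i}=a(1+\eta)$. So, for another constant $\nu'$, the final state is

$$
q_j+\nu'b_j-\kappa(q_j+\nu b_j-a)_+,\qquad\kappa=\frac{\gamma(1-\eta^2)}{1+\gamma\eta}.
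$$

We have $0<\kappa<1$ because $\gamma\le1$. For small $\delta_2$, a coordinate outside $K$ follows (5) throughout and ends at $q_j+2(i+1)\gamma b_j$.

Precede these layers by $O(1)$ moves that subtract $\nu b_j$ on $K$, and follow them by $O(1)$ moves that subtract the remaining multiples of $b_j$. For small $\delta_2$ we have $|\nu|\delta_2\le\alpha$, and all these moves start from states of norm at most $1/2$. ∎

**Proof of Lemma 1.** Take $\delta=\min\{\delta_1,\delta_2,\eta/24\}$ and $\alpha_0=\alpha/a$. Moves give two operations.

- A *transfer* adds to the coordinates in a set $K$ linear combinations of the coordinates outside $K$, with coefficient vectors of $L_1$ norm $O(1)$. Its matrix is $I+U$ with $U^2=0$. It equals $(I+U/i)^i$, so it costs $O(1)$ moves.
- A *dilation* multiplies chosen coordinates by $\tau>0$. It costs $O(1+|\log\tau|)$ moves.

After each move, every coordinate lies between its initial and final values. Both operations are therefore valid when the initial and final states have norm at most $1/2$.

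Choose $6w+10$ coordinates of $J$, including $j_0$. Use $4w+8$ of them for the registers, $2w$ as scratch, one as an *anchor*, and one for the *result*. All other rows of the weights are zero until the last layer.

Put $\theta=(1-\kappa)\alpha2^{-P}$. Between instructions, the register coordinates hold $\theta r$, the anchor holds $a$, and the scratch coordinates hold zero. An instruction at most doubles $\|r\|$, so $\|\theta r\|\le(1-\kappa)\alpha$ throughout.

*Initialization.* The network starts at rest at zero. One move writes $\varepsilon b_{j_0}$ into the anchor. A dilation, of cost $O(\log(1/t))$, turns this into $ab_{j_0}/t=a+\alpha s$. Copy this value to register 1, and apply Lemma 3 to the anchor. Two transfers then change the pair (anchor, register 1) as follows:

$$
\big(a+(1-\kappa)\alpha s,\ a+\alpha s\big)\ \to\ \big(a+(1-\kappa)\alpha s,\ \kappa\alpha s\big)\ \to\ (a,\ \kappa\alpha s).
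$$

Dilate register 1 to $\theta s$, at cost $O(P)$. Transfer $\theta/a$ times the anchor to register 0.

*Instructions.* A scaling is a dilation of cost $O(1)$.

For an update, let $\varphi(g)=g-\kappa g_+$. We can apply $\varphi$ to scratch values in $[-\alpha,\alpha]$ by adding the anchor, using Lemma 3, and subtracting the anchor.

Give each $i\in K$ two scratch coordinates, and let $g=\theta\langle a_i,r\rangle$. This value depends only on registers outside $K$, so it can be transferred at any time during the update. In parallel over $i\in K$, take the scratch pair through

$$
(0,0)\to(g,0)\xrightarrow{\varphi}(g-\kappa g_+,0)\to(-\kappa g_+,0).
$$

A transfer now adds $\pm g_+$ to register $i$. To clear the scratch pair, put $\kappa'=\kappa/(1-\kappa)$ and note that $\varphi(g+\kappa'g_+)=g$. Continue with

$$
(-\kappa g_+,0)\to(-\kappa g_+,\kappa'g_+)\to(0,\kappa'g_+)\to(0,g+\kappa'g_+)\xrightarrow{\varphi}(0,g)\to(0,0).
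$$

Every unlabeled arrow is a transfer. All displayed values have absolute value at most $|g|/(1-\kappa)\le\alpha$. So the update is valid and costs $O(1)$ layers.

*Output.* Transfer $\theta f(s)$ to the result coordinate. The inverse of an instruction is an instruction, so we can then run the program backwards. This returns the register coordinates to $(\theta,\theta s,0,\dots,0)$, a fact used in Section A.5. Dilate the result to $f(s)/4$, at cost $O(P)$.

Every integer at least $T^2$ is a nonnegative integer combination of $T$ and $T+1$. For $C_0$ large, we can therefore pad with identity moves to exactly $L-1$ layers. In $W^L$, give each row $j\in J$ the entry $-\eta$ in the column of the result, and set all other entries to zero. Then $h^L=b+\frac\eta4f(s)\mathbf 1_J$. Restoring $\lambda$ completes the proof. ∎

### A.2 Storing bits

**Lemma 4 (Bit extraction by programs).** Let $w,R\ge1$ be integers and $D=w^2R^2$. For every $\omega\in\{0,1\}^D$, indexed by $0\le d<D$, there is a program of width $w$ with

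$$f(s)=\omega_d\quad\text{whenever }Ds\in[d,d+1/2].$$

Its length is $O(R+\log w)$ and does not depend on $\omega$.

*Proof.* Suppose we wish to add to each of at most $w$ target registers a sum of $i$ terms $\pm\langle a,r\rangle_+$, where each $a$ vanishes on the targets and $\|a\|_1\le2^j$. This takes $i+2j$ instructions: scale the targets by $2^{-j}$, update with the vectors $2^{-j}a$, and scale back. Linear terms are available through $g=g_+-(-g)_+$, and constants through $r_0$.

Besides $r_0$ and $s$, we use four arrays $E,F,G,Y$ of length $w$, five scalars $U,U',V,X,Z$, and the output register. Let

$$H(g)=(2g+1)_+-(2g)_+,$$

which equals 1 for $g\ge0$ and 0 for $g\le-1/2$. Identify $d$ with its digits in

$$d=d_1wR^2+d_2R^2+d_3R+d_4,\qquad0\le d_1,d_2<w,\quad0\le d_3,d_4<R.$$

*Step 1: compute the digits.* Scale $s$ by $D$, so that $H(s-i)=\mathbf 1[d\ge i]$ for every integer $i$. Set

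$$E_i=H(s-iwR^2)-H(s-(i+1)wR^2)=\mathbf 1[i=d_1],$$

and subtract $wR^2\sum_iiE_i$ from $s$. In the same way set $F_j=\mathbf 1[j=d_2]$, and subtract $R^2d_2$. Then set

$$
U=\sum_{l=1}^{R-1}H(s-lR)=d_3,\qquad U'=\sum_{l=1}^{R-1}H(s-RU-l)=d_4.
$$

All coefficients are polynomial in $D$, so this step has length $O(R+\log D)$.

*Step 2: load a block of bits.* Define

$$\chi(i,j,l)=\sum_{l'=0}^{R-1}(2\omega_{(i,j,l,l')}-1)4^{-l'}\in[-4/3,4/3].$$

For $l=0,\dots,R-1$, perform the following round, at whose start $U=d_3-l$.

1. Add $|U|$ to $V$.
2. Add $(E_i-V)_+=\mathbf 1[i=d_1,\ l=d_3]$ to each $G_i$.
3. Add $\frac1w\sum_i\chi(i,j,l)G_i$ to each $Y_j$.
4. Undo items 2 and 1, and subtract 1 from $U$.

All coefficient vectors have $L_1$ norm at most 2, so each round has length $O(1)$. At the end, $G=0$ and $Y_j=\chi(d_1,j,d_3)/w$. Set

$$G_j=(Y_j+2F_j-2)_+-(-Y_j+2F_j-2)_+=Y_j\mathbf 1[j=d_2].$$

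Then set $X=w\sum_jG_j=\chi(d_1,d_2,d_3)$, which takes $O(1+\log w)$ instructions.

*Step 3: extract one bit.* Let $\psi(g)=(2g+1)_+-(2g-1)_+-1$, which equals $\operatorname{sign}g$ for $|g|\ge1/2$. Let $\phi(g)=H(g-\frac12)-H(g-2)$, which equals 1 on $[1/2,3/2]$ and 0 outside $(0,2)$. For $l=0,\dots,R-1$, perform in order

$$
Z\leftarrow Z/4+\psi(X),\quad X\leftarrow4(X-\psi(Z)),\quad\text{output}\leftarrow\text{output}+\phi(Z+4U'),\quad U'\leftarrow U'-1.
$$

Write $\varsigma_l=2\omega_{(d_1,d_2,d_3,l)}-1$. By induction, round $l$ starts with $X=\sum_{l'\ge l}\varsigma_{l'}4^{l-l'}$ and $U'=d_4-l$, and its first operation gives $Z=\sum_{l'\le l}\varsigma_{l'}4^{l'-l}$. Indeed, both sums are within $1/3$ of $\varsigma_l$, so $\psi$ returns $\varsigma_l$ on both.

If $l\ne d_4$, then $|Z+4U'|\ge8/3$ and the output is unchanged. If $l=d_4$, the output increases by $\omega_d$. Each round has length $O(1)$. ∎

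### A.3 Generalization error lower bounds

**Lemma 5 (From stored bits to the GE).** Let $D$ be even, and let $\Omega_0,\dots,\Omega_{D-1}$ be disjoint events, each of probability at least $\bar p$. Let $\ell_0,\ell_1$ be functions of a sample, with $\ell_1-\ell_0\ge\Delta>0$ on these events. Suppose that for every $\omega\in\{0,1\}^D$, some $h_\omega\in\mathcal H$ has loss $\ell_{\omega_d}$ on $\Omega_d$ for all $d$. Then

$$\mathcal G(\mathcal H)\ge\frac{\Delta D}8\min\{\bar p,\sqrt{\bar p/m}\}.$$

*Proof.* By attaching an independent uniform variable to each sample, we may shrink the events to have probability exactly $\bar p$. Let $m_d$ be the number of samples in $\Omega_d$.

Group the events into pairs. In each pair, set $\hat\omega_d=1$ for the event with fewer samples and $\hat\omega_d=0$ for the other, breaking ties by independent fair coins. Then $\mathcal G(\mathcal H)\ge\mathbb E[(L_{\mathcal D}-L_S)(h_{\hat\omega})]$. We split this difference over the events and their complement.

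Condition on which samples fall in the complement, and on their values. The other samples are assigned to the events independently and uniformly. By symmetry, $\hat\omega$ is uniform over its $2^{D/2}$ possible values, so it is independent of what we conditioned on. The contribution of the complement has mean zero for each fixed $\omega$, and hence also for $\hat\omega$.

Next condition on the event containing each sample, and on the coins. The contribution of $\Omega_d$ has conditional mean

$$(\bar p-m_d/m)\big(\mathbb E[\ell_0\mid\Omega_d]+\hat\omega_d\,\mathbb E[\ell_1-\ell_0\mid\Omega_d]\big).$$

The term with $\mathbb E[\ell_0\mid\Omega_d]$ has mean zero. By symmetry within a pair,

$$\mathbb E[(m\bar p-m_d)\hat\omega_d]=\tfrac12\mathbb E[m\bar p-\min\{m_0,m_1\}]=\tfrac14\mathbb E|m_0-m_1|.$$

Thus $\mathcal G(\mathcal H)\ge\Delta D\,\mathbb E|m_0-m_1|/(4m)$.

The variable $m_0-m_1$ has second moment $\tau=2m\bar p$ and fourth moment at most $\tau+3\tau^2$. Hölder's inequality gives

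$$\mathbb E|m_0-m_1|\ge\frac{\tau}{\sqrt{1+3\tau}}\ge\tfrac12\min\{m\bar p,\sqrt{m\bar p}\},$$

which completes the proof. ∎

**Proof of Theorem 1, lower bound.** Let $w=\lfloor(k-10)/6\rfloor\ge k/21$. For $C_1$ large, there is an even $R\ge c_2L$, with $c_2>0$ depending only on $B$ and $\gamma$, such that the programs of Lemma 4 satisfy the depth condition of Lemma 1.

Put $D=w^2R^2$ and $s=(b_{j_0}/t-1)/\alpha_0$. Let $\Omega_d$ be the event that $\|b_J\|\le\delta\lambda$, $\|x_J\|_0\le k/4$ and $Ds\in[d,d+1/2]$. By Assumption 1, its probability is at least $\bar p=p\alpha_0/(2D)$.

Let $\vartheta=\eta\lambda/4$. For each $\omega$, Lemmas 1 and 4 give a network with $h^L=b+\vartheta\omega_d\mathbf 1_J$ on $\Omega_d$. No coordinate in $J$ is clipped on these events.

Consider changing $\omega_d$ from 0 to 1. If $j\in J$ and $x_j=0$, then $|h_j^L-x_j|$ increases by at least $\vartheta-2\delta\lambda\ge2\vartheta/3$. For the other $j\in J$, it decreases by at most $\vartheta$. So Lemma 5 applies with

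$$\Delta=\frac kn\Big(\frac34\cdot\frac23-\frac14\Big)\vartheta=\frac{k\eta\lambda}{16n}.$$

Since $D\bar p=p\alpha_0/2$ and $\sqrt D\ge c_2kL/21$, we obtain (3). ∎

**Proof of Proposition 2.** Let $d\in[2m,4m)$ be a power of two, and let $\mathsf H$ be a $d\times d$ Hadamard matrix with entries $\pm1$. Take $A=[I,\mathsf H,0]$, so that $n=3d$. Let $x=\lambda e_i$, with $i$ uniform in the first block. Then $b=\lambda(e_i,\mathsf H^Te_i,0)$, and after one layer the network rests at $\gamma b$.

Let $f\in\{0,1\}^d$ indicate the indices missing from the training set, and put $g=\mathsf H^Tf/d$. Then $\|g\|_1\le\sqrt d$ and $\langle g,\mathsf H^Te_i\rangle=f_i$.

Only rows in the third block have nonzero weights. At layer 2, each of them applies $-\vartheta g^T$ to the second block, where $0\le\vartheta\le B/\sqrt d$. At layers $3,\dots,L$, each has the single diagonal entry $-B$. Choose $\vartheta$ so that

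$$
\vartheta\gamma^2(1+\gamma B)^{L-3}=\tau:=\min\Big\{\frac12,\ \frac{\gamma^2B(1+\gamma B)^{L-3}}{\sqrt d}\Big\}.
$$

In the third block, the pre-activation at layer 2 is $\vartheta\gamma\lambda f_i\le\lambda$. At layers $3,\dots,L-1$ it is at most $(1+B)\tau\lambda\le\lambda$. Thus (5) applies to this block, and each of its coordinates has $q^{L-1}_j=\tau\lambda f_i$ and $h^L_j=B\tau\lambda f_i$.

The third block has zero training loss, and contributes at least $B\tau\lambda/6$ to the expected loss. The other outputs do not depend on $f$, so they contribute zero to the expected gap. Using $\sqrt d\le2\sqrt m$ gives the claim. ∎

### A.4 Generalization error upper bounds

Let $\hat\beta^2$ be the sample average of $\|b\|^2$, so that $\mathbb E\hat\beta\le\beta$. By Massart's lemma, the class $\{\pm b_j:j\le n\}$ has complexity at most $r=\hat\beta\sqrt{2\log(2n)/m}$. By symmetrization, subadditivity and contraction,

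$$
\mathcal G(\mathcal H)\le\frac2n\sum_{j=1}^n\mathbb E_S\,\mathfrak R(\{h_j^L:h\in\mathcal H\}). \tag{6}
$$

**Proof of Proposition 1.** Let $\mathcal F^l$ consist of the functions $\pm h_j^l$, over all $j$ and all weights. As $\mathcal S$ is odd and 1-Lipschitz, $\mathfrak R(\mathcal F^0)\le r$ and $\mathfrak R(\mathcal F^l)\le B\,\mathfrak R(\mathcal F^{l-1})+r$. Hence $\mathfrak R(\mathcal F^l)\le r/(1-B)$.

For a fixed output coordinate, $b_j$ is a fixed function. So each complexity in (6) is at most $Br/(1-B)$. ∎

**Proof of Theorem 2.** Let $\mathcal V^l$ consist of the functions $\pm v_j^l$, over all $j$ and all weights. The map $\Phi$ is odd and 1-Lipschitz, and $\|W^l-I/2\|\le\varrho-1/2$. By (4),

$$
\mathcal V^{l+1}\subset\tfrac12\mathcal V^l+(\varrho-\tfrac12)\operatorname{conv}(\Phi\circ\mathcal V^l)+\{\pm b_j:j\le n\}.
$$

Therefore $\mathfrak R(\mathcal V^{l+1})\le\varrho\,\mathfrak R(\mathcal V^l)+r$, and $\mathfrak R(\mathcal V^1)\le r$. Since $h^L=W^L\Phi(v^{L-1})+b$, each complexity in (6) is at most $(c+B)\,r\sum_{l=0}^{L-2}\varrho^l$. ∎

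**Proof of Theorem 1, upper bound.** Suppose that any two networks in the class satisfy

$$
\|h^L-\tilde h^L\|\le\Lambda\|b\|\max_l\|W^l-\tilde W^l\|. \tag{7}
$$

The parameter set is a ball of radius $B$ in a normed space of dimension $n^2L$. By the volume bound for covering a ball, the loss class has $\mathcal N(\varepsilon)\le(1+2B\Lambda\hat\beta/\varepsilon)^{n^2L}$. Dudley's and Jensen's inequalities give

$$
\mathcal G\le Cn\sqrt{L\log(e+B\Lambda\beta)/m}. \tag{8}
$$

To find $\Lambda$, let $\nu_l=\|z^l\|+\|u^l\|$. By (1),

$$
\|h^l\|\le B\nu_{l-1}+\|b\|,\qquad\|z^l\|\le\|h^l\|+\nu_{l-1},\qquad\|u^l\|\le\nu_{l-1}+\gamma(\|h^l\|+\|z^l\|).
$$

Thus $\|h^l\|$ and $\nu_l$ are at most $\Gamma^l\|b\|$, for a constant $\Gamma=\Gamma(B,\gamma)\ge1$. The differences between two networks satisfy the same inequalities, with $\|b\|$ replaced by $\Gamma^L\|b\|\max_l\|W^l-\tilde W^l\|$. So (7) holds with $\Lambda=\Gamma^{2L}$, and (8) gives (2). ∎

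### A.5 Gaussian problems and the design rule

**Proof of Corollary 1.** The upper bounds follow from (2) and $\mathcal G\le2$; in part (b) we also use $\beta\le n+\sigma\sqrt n\le2n$. For the lower bounds we verify Assumption 1 with $J=\{1,\dots,n\}$. Its sparsity condition holds because $\rho\le1/4$.

(a) Let $A_{j_0}$ be a column of largest Euclidean norm, and take $t=\delta\lambda/4$. Consider the cylinder of points

$$y=t'A_{j_0}/\|A_{j_0}\|_2^2+y',\qquad t'\in[t,2t],\quad y'\perp A_{j_0},\quad\|y'\|_2\le t/\|A_{j_0}\|_2.$$

On it, $b_{j_0}=t'$ and $\|b\|\le3t$. Since $x$ is bounded, the density of $y$ has a positive lower bound on the cylinder. So Assumption 1 holds with some $p>0$.

(b) Take $t=\sigma$ and any $j_0$, and condition on $x=0$. The density of $b_{j_0}$ on $[\sigma,2\sigma]$ is at least $1/(20\sigma)$. Moreover $b_j=\langle A_j,A_{j_0}\rangle b_{j_0}+g_j$, where $g$ is a centered Gaussian vector independent of $b_{j_0}$, with variances at most $\sigma^2$. By a union bound, $\|g\|\le\sigma\sqrt{2\log(4n)}$ with probability at least $1/2$. So Assumption 1 holds with $p=p_0/40$. ∎

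**Proof of Theorem 3.** Part 1 follows from Theorem 2, because $c+B\le\varrho$ and $1-\varrho=B_c-B$. For $L=1$ the class has one element and its GE is zero.

In part 2 we have $\varrho=1$, so (4) gives $\|v^l\|\le l\|b\|$. If the weights of two networks differ by at most $\varepsilon$, then

$$\|v^{l+1}-\tilde v^{l+1}\|\le\|v^l-\tilde v^l\|+\varepsilon l\|b\|.$$

As $\|W^L\|\le1$, (7) holds with $\Lambda=L^2$, and (8) gives the claim.

In part 3, the upper bound follows from $\mathcal H_A^L(c,B)\subset\mathcal H_A^L(c+B)$. If $B>c$, the class contains $\mathcal H_A^L(B-c)$, and Corollary 1 gives the lower bound. It remains to treat $B>1-c$. In this case all weights with $\|W-I\|\le\eta:=\min\{B-1+c,1/10\}$ are allowed.

*Choice of coordinates.* Fix $\operatorname{rank}A$ linearly independent columns. Every target vanishes on at least 16 of their indices. Hence some set $J$ of 16 of these indices has $\Pr(x_J=0)>0$. Fix $j_0\in J$. We use block diagonal weights that equal the identity outside $J$.

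*Change of variables.* Normalize $\lambda=1$. On $J$, put $\xi=b+\mathbf 1$, $\bar v=v+2\cdot\mathbf 1$ and $\bar W=I-W$. When the entries of $\bar v$ lie in $[-1,3]$,

$$\mathcal S(v)=\Pi(\bar v)-\mathbf 1,\qquad\Pi(v)=\mathcal S(\bar v)-\mathbf 1.$$

Substituting in (4) gives

$$\bar v^{l+1}=(I-\bar W^{l+1})\Pi(\bar v^l)+\bar W^{l+1}\mathcal S(\bar v^l)+\xi.$$

This is the ADMM recursion with small weights $\bar W$ and bias $\xi$. The constructions of Section A.1 keep all pre-activations in $[-1,2]$, so they apply to it. Only the initialization and the last layer need to change.

*Initialization.* Restrict to $\xi\in[0,\delta]^J$, decreasing $\delta$ if necessary. Take $t=\delta/2$, and write $\xi_{j_0}=t(1+\alpha_0s)$ with $s\in[0,1]$.

We have $\bar v^1=\mathbf 1+\xi$. The weight $\bar W=\eta I$ gives $\bar v^2=(1-\eta)\mathbf 1+(1+\eta)\xi\in[0,1]^J$. After $O(1)$ further layers with this weight, the transformed network rests at $a'\mathbf 1+\nu\xi$, for constants $a'\in(0,1/8]$ and $\nu$.

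Remove $\nu\xi$ by moves, subtract the anchor from every other coordinate, and dilate the anchor to $a$. Write $a\xi_{j_0}/t=a+\alpha s$ into register 1 by a move and a dilation. Subtract the anchor from it and dilate it to $\theta s$. Finally transfer $\theta/a$ times the anchor to register 0. This is the state reached by the initialization in the proof of Lemma 1.

*Output.* Continue as in that proof up to layer $L-1$, using the programs of Lemma 4 with $w=1$ and an even $R$ proportional to $L$. Take $W^L=I$. If the transformed network rests at $\bar q$, then $\Phi(v^{L-1})=\bar q$ on $J$, so $h_J^L=b_J+\bar q$.

Restoring $\lambda$, the result coordinate outputs $\lambda(-1+\xi_j+f(s)/4)$, where $j$ is its index. The other outputs do not depend on $\omega$, because the program was run backwards and its length does not depend on $\omega$.

Let $D=R^2$, and let $\Omega_d$ be the event that $x_J=0$, $\xi\in[0,\delta]^J$ and $Ds\in[d,d+1/2]$. Given $x$, the vector $b_J$ is a nondegenerate Gaussian with bounded mean. Hence $\Pr(\Omega_d)\ge c_3/D$, with $c_3>0$ independent of $L$ and $m$.

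On $\Omega_d$, the result coordinate lies in $[-\lambda,0]$, and the loss for $\omega_d=0$ exceeds the loss for $\omega_d=1$ by $\lambda/(4n)$. Lemma 5, with the two bit values exchanged, gives $\mathcal G\ge c_4\min\{1,L/\sqrt m\}$, with $c_4>0$ independent of $L$ and $m$. ∎
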